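\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Primal Difference of Convex Algorithms for Chance Constrained Programs Freeze as the Sample Grows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-based difference of convex (DC) algorithms for chance constrained programs have convergence guarantees for each fixed sample. We ask where they converge as the number $S$ of scenarios grows, and show that they can stay where they started. Consider an affine constraint whose coefficients have a positive, light-tailed density, in any fixed dimension. From an infeasible point, the primal penalty method of Li, Jiang, and Jiang moves a distance of at most $S^{-1+\delta}$, for every $\delta>0$, except with probability smaller than any power of $S$. It therefore never becomes feasible, although its penalty parameter tends to infinity. The same bound holds for the DC algorithm for value-at-risk minimization started at the CVaR solution. The exponent is optimal, and both failures occur for Gaussian data, where the true problem is convex. The results cover nonanticipative tie-breaking rules that do not discard scenarios with negligible multipliers. They also cover uniformly random tie-breaking, for unregularized subproblems and a bounded number of penalty levels. For a resource planning model we prove a counterpart at every sample size: the DC algorithm reaches a fixed point in one step.
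\end{abstract}

\section{Introduction}

A chance constrained program seeks the cheapest decision that violates a random constraint with probability at most $\alpha\in(0,1)$:
\begin{equation}\label{p:ccp}
\min_{x\in\X}\bigl\{f(x):\ \Pr\{g(x,\xi)\le0\}\ge1-\alpha\bigr\}.
\end{equation}
Draw independent scenarios $\xi^1,\dots,\xi^S$, and put $g_s(x):=g(x,\xi^s)$ and $m:=\lfloor\alpha S\rfloor$. Let $G(x)$ be the $(m+1)$th largest of the numbers $g_s(x)$, that is, the empirical value-at-risk (VaR). The sample average approximation (SAA) of Problem~\eqref{p:ccp} is
\begin{equation}\label{p:saa}
\min_{x\in\X}\{f(x):\ G(x)\le0\}.
\end{equation}
We have $G=G_1-G_2$, where $G_1$ and $G_2$ are the sums of the $m+1$ and $m$ largest values. \citet{wang} solve Problem~\eqref{p:saa} by a DC algorithm (DCA) that repeatedly linearizes $G_2$. \citet{li} apply the same linearization to $f+\sigma[G]_+$ and let $\sigma$ grow, so that no feasible initial point is needed.

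Both analyses keep the sample fixed. The reason for solving Problem~\eqref{p:saa}, however, is that it approaches Problem~\eqref{p:ccp} as $S\to\infty$. What happens to the output of these algorithms in that limit? We study this question under the following assumptions.

\begin{assumption}\label{ass:f}
The set $\X\subseteq\R^d$ is nonempty, compact, and convex. The function $f$ is convex and has a Lipschitz gradient on a neighborhood of $\X$.
\end{assumption}

\begin{assumption}\label{ass:xi}
The constraint is $g(x,\xi)=a^\top x+b$, where $\xi=(a,b)$ has a density $\varphi$ on $\R^{d+1}$. The density is bounded away from zero on compact sets, and $\varphi(\xi)\le C_0e^{-\|\xi\|/C_0}$ for some $C_0>0$.
\end{assumption}

Every nondegenerate Gaussian law satisfies Assumption~\ref{ass:xi}. So does the portfolio model of \citet[Section~5.1]{li} with nondegenerate Gaussian returns, once the budget equation is used to eliminate one weight. Both assumptions are in force everywhere except in Section~\ref{sec:rhs}.

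\subsection{Relevant Literature}

\noindent\textbf{DC Methods for Chance Constraints.}
\citet{wozabal} used a difference of two tail sums to optimize VaR. \citet{wang} proved convergence of their DCA to KKT points of the sampled problem. For the primal penalty method, \citet[Theorem~2.4]{li} characterized the feasible and the infeasible limit points, without determining which kind occurs. Recent work applies DC schemes to multi-period VaR constraints~\citep{nguyen} and to Wasserstein chance constraints~\citep{wjs}. To our knowledge, the large-sample limit of the rank-based iteration has not been determined before.

\smallskip
\noindent\textbf{Local Solutions of Sampled Problems.}
Statistical guarantees are available for global solutions of the SAA~\citep{luedtke}. They are also available for stationary points of continuous surrogates of chance constraints~\citep{cui} and of smooth empirical risks~\citep{mei}. The empirical VaR itself is known to have artificial local minima, which motivated the smoothing methods of \citet{gaivoronski} and \citet{pena}. \citet{clarkson} bounded the number of such minima. The existence of many local minima does not show that an algorithm meets one, because a descent path in two or more dimensions can pass between them. The closest negative result that we know is that of \citet{hawkins}, on the inconsistency of robust regression heuristics with a fixed computational budget. Here the number of iterations is unlimited. The effect resembles the pinning of gradient flows by rapidly oscillating energies~\citep{acj}.

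Our proof adapts three known ideas. We exclude long runs of small improvements by anti-concentration, as in the smoothed analysis of local search~\citep{etscheid}. We use times at which a path is confined to a cone, as for random walks in dependent environments~\citep{comets}. We also use the independence of sample points outside a stopping set~\citep{zuyev}. The versions needed here are proved below.

\subsection{Summary of Contributions}

\begin{itemize}
\item[(i)] We put the primal penalty method in its infeasible region and the DCA for VaR minimization into one iteration. For the tie-breaking rules of Definition~\ref{def:types}, Theorem~\ref{thm:main} shows that
\[
\Pr\Bigl\{\sup_k\|x^k-x^0\|>S^{-1+\delta}\Bigr\}=O(S^{-\kappa})\qquad\text{for all }\delta,\kappa>0 .
\]
The exponent $-1$ is best possible.
\item[(ii)] From a fixed infeasible point, the primal penalty method fails to reach the feasible region with probability tending to one (Corollary~\ref{cor:penalty}).
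\item[(iii)] Started at the conditional value-at-risk (CVaR) solution, the DCA for VaR minimization improves the objective by at most $S^{-1+\delta}$ (Corollary~\ref{cor:var}). The gap of the CVaR solution can remain of constant order.
\item[(iv)] For resource planning with random demands, the first DCA step preserves the allocation of discarded scenarios among customers and ends at a fixed point (Proposition~\ref{prop:rhs}). This holds for every sample size and dimension.
\end{itemize}

\noindent\textbf{Organization.}
Section~\ref{sec:alg} specifies the iteration, and Section~\ref{sec:geom} studies the random hyperplanes on which it runs. Section~\ref{sec:freeze} proves the main theorem. Section~\ref{sec:cons} returns to the two algorithms, and Section~\ref{sec:concl} lists what remains open. Appendix~\ref{app} records the probability estimates that we use.

\smallskip
\noindent\textbf{Notation.}
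We write $[n]:=\{1,\dots,n\}$ and $[t]_+:=\max\{t,0\}$. Norms are Euclidean, $\xi^s=(a_s,b_s)$, and $L_f$ is a Lipschitz constant of $f$ on $\X$. We fix $\kappa\ge1$, and \emph{with high probability} means with probability $1-O(S^{-\kappa})$. Positive constants $c,C$ may change from line to line and may depend on every fixed parameter, but not on $S$. All inequalities are claimed for large $S$. We set
\[
A:=\log^2S,\qquad L:=A^3/S,\qquad Q:=A^{5(d+1)}.
\]

\section{Algorithmic Framework}\label{sec:alg}

This section writes the two algorithms in one form and then specifies the choices that their descriptions leave open.

\subsection{A Common Iteration}

Scenario $s$ defines the hyperplane $\{(x,t):g_s(x)=t\}$ in $\R^{d+1}$. Almost surely these hyperplanes are in general position, which we assume throughout. A set $D\subseteq[S]$ is \emph{cut off} at $(x,t)$ if $g_s(x)\ge t$ for $s\in D$ and $g_s(x)\le t$ for $s\notin D$. A \emph{top set} at $x$ is a set of size $m$ that is cut off at $(x,G(x))$.

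Sorting the values $g_s(x)$ produces a top set $D$ of discarded scenarios and the subgradient $\sum_{s\in D}a_s$ of $G_2$. The error of this linearization at a point $y$ is
\begin{equation}\label{eq:B}
B_D(y):=G_2(y)-\sum_{s\in D}g_s(y)=\sum_{s\notin D}[g_s(y)-G(y)]_++\sum_{s\in D}[G(y)-g_s(y)]_+ .
\end{equation}
The second expression follows from $G_2=mG+\sum_s[g_s-G]_+$. The error vanishes wherever $D$ is a top set, and $G+B_D=G_1-\sum_{s\in D}g_s$ is convex.

Fix $\sigma^1>0$, $\beta>1$, and $\rho\ge0$. Step $k$ chooses a top set $D_k$ at $x^k$ and computes
\begin{equation}\label{eq:iter}
x^{k+1}\in\arg\min_{x\in\X}\Bigl\{\theta_kf(x)+G(x)+B_{D_k}(x)+\frac{\rho\theta_k}{2}\|x-x^k\|^2\Bigr\}.
\end{equation}
If there are several minimizers, we take the lexicographically smallest. The steps are grouped into consecutive \emph{stages}, and $\theta_k=1/(\beta^{t-1}\sigma^1)$ in stage $t$. A stage may last forever, and the run may also be terminated. The iteration describes two algorithms.
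\begin{itemize}
\item[(i)] The primal penalty method \citep[Algorithm~2]{li} is~\eqref{eq:iter} with the term $G(x)$ replaced by $[G(x)]_+$. Its inner loops are the stages. The two subproblems agree near any point where $G>0$.
\item[(ii)] VaR minimization is the chance constrained program
\begin{equation}\label{p:var}
\min_{x\in\X,\ \tau\in\R}\bigl\{f(x)+\tau:\ \Pr\{g(x,\xi)\le\tau\}\ge1-\alpha\bigr\}.
\end{equation}
The linearized constraint in the DCA of \citet{wang} reads $\tau\ge G(x)+B_{D_k}(x)$. Without a proximal term, this DCA is therefore a single stage of~\eqref{eq:iter} with $\sigma^1=1$ and $\rho=0$.
\end{itemize}

The optimality condition of~\eqref{eq:iter} provides multipliers $\lambda^k\in[0,1]^S$ with $\sum_s\lambda^k_s=m+1$. They satisfy $\lambda^k_s=1$ if $g_s(x^{k+1})>G(x^{k+1})$ and $\lambda^k_s=0$ if $g_s(x^{k+1})<G(x^{k+1})$. Moreover, $x^{k+1}$ remains optimal, with the same value, when $G_1$ is replaced by $\sum_s\lambda^k_sg_s$.

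\subsection{Initialization and Tie-Breaking}

Call scenario $s$ \emph{hidden} at time $k$ if it has been strictly below the quantile at all iterates so far, that is, if $\xi^s$ belongs to
\[
F_k:=\{\xi:\ g(x^j,\xi)<G(x^j)\text{ for all }j\le k\}.
\]

\begin{definition}
A run is \emph{nonanticipative} if the following hold.
\begin{itemize}
\item[(a)] Either $x^0$ is independent of the sample, or it is the CVaR solution, namely the lexicographically smallest minimizer of $f+(G_2+(\alpha S-m)G)/(\alpha S)$ over $\X$.
\item[(b)] The set $D_k$ and the decision to end a stage or the run at $x^k$ are measurable functions of the history, of the scenarios not hidden at time $k$, and of a seed $\omega$ independent of the sample.
\end{itemize}
\end{definition}

The history consists of the iterates, top sets, and stage decisions so far. An independent initial point is regarded as part of $\omega$. Subproblem solutions typically lie at kinks of $G_1$, so there is often more than one top set. We treat two kinds of rules for choosing among them.

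\begin{definition}\label{def:types}
Fix any $\mu\in(0,1/(d+1)]$. Scenario $s$ is \emph{heavy} at step $k$ if $s\notin D_k$ and $\lambda_s^k\ge\mu$. The choice of $D_{k+1}$ is \emph{guided} if every element of $D_{k+1}\setminus D_k$ is heavy at step $k$.
\begin{itemize}
\item[(G)] In a run of type (G), every choice is guided. There is no restriction on $\rho$ or on the number and lengths of the stages.
\item[(R)] In a run of type (R), each $D_k$ is drawn uniformly from the top sets at $x^k$. Here $\rho=0$, there are at most $T$ stages for a constant $T$, and a stage ends at the latest after a step that does not decrease $\theta_kf+G$.
\end{itemize}
\end{definition}

We add two remarks on Definition~\ref{def:types}.
\begin{itemize}
\item[(i)] Scenarios strictly above the quantile have multiplier one, so guidance restricts only the treatment of ties.
\item[(ii)] A guided choice always exists. Take the $m$ largest multipliers, preferring larger values $g_s(x^{k+1})$ among equal multipliers. This is a top set. The remaining multipliers sum to at least one and are carried by at most $d+1$ tied scenarios, so every selected multiplier is at least $1/(d+1)$. There are at most $2^{d+1}$ top sets, and hence a uniform choice is guided with probability at least $2^{-d-1}$.
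\end{itemize}

The next lemma says that a run learns nothing about its hidden scenarios except that they are hidden.

\begin{lemma}\label{lem:hidden}
Consider a nonanticipative run that reaches time $k$. Let $\mathcal G_k$ be the $\sigma$-field generated by $\omega$, the set $H$ of hidden indices, and $(\xi^s)_{s\notin H}$. Then the history up to $x^k$ is $\mathcal G_k$-measurable. Given $\mathcal G_k$, the hidden scenarios are independent with law $\Pr\{\xi\in\cdot\mid\xi\in F_k\}$.
\end{lemma}

\begin{proof}
Replace the hidden scenarios by arbitrary points of $F_k$. This leaves $G_1$ and $G_2$ unchanged near each of $x^0,\dots,x^k$. The lexicographically smallest minimizer of a convex function on $\X$ is also that of any convex function agreeing with it near that point. By induction on the steps, the history and the set $H$ are unchanged.

Now fix $\omega$, a set $H$, and $(\xi^s)_{s\notin H}$. Suppose two values of $(\xi^s)_{s\in H}$ both lead to the hidden set $H$, with associated sets $F_k$ and $F_k'$. Both sets contain $(0,b)$ for very negative $b$, so the two histories coincide by the previous paragraph. Thus the values leading to $H$ form either the empty set or a single product $(F_k)^H$. Fubini's theorem gives the claim.
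\end{proof}

\section{Geometry of the Sampled Hyperplanes}\label{sec:geom}

We first show that $B_D$ has curvature of order $S$. This forces every step to be short.

\begin{lemma}\label{lem:regular}
With high probability, the following statements hold.
\begin{itemize}
\item[(a)] We have $\|a_s\|\le A$ for all $s$, so $G$ is $A$-Lipschitz. Also, $|G|\le C_1$ on $\X$ for a constant $C_1$.
\item[(b)] For all $(x,t)$ and all $u\ge A/S$, at most $CSu$ scenarios satisfy $|g_s(x)-t|\le u$.
\item[(c)] Let $U\subseteq\R^{d+1}$ be connected, with $\|x-x'\|\le6L$ and $|t-t'|\le6AL$ for all $(x,t),(x',t')\in U$. Then at most $Q$ sets are cut off at points of $U$.
\item[(d)] If $D,D'$ are top sets at $x,y\in\X$ and $\|x-y\|\ge A/S$, then
\[
|D'\setminus D|\ge cS\|x-y\|,\qquad B_D(y)\ge cS\|x-y\|^2 .
\]
\item[(e)] Every step of~\eqref{eq:iter} has length at most $CA/S$.
\end{itemize}
\end{lemma}

\begin{proof}
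\noindent\textbf{(a).} The first bound follows from the exponential tail. Choose $C_1$ with $\Pr\{\sup_\X|g(\cdot,\xi)|>C_1\}<\min\{\alpha,1-\alpha\}/2$. Hoeffding's inequality then gives the second bound.

\smallskip
\noindent\textbf{(b).} Apply~\eqref{eq:vc} and~\eqref{eq:one} to slabs.

\smallskip
\noindent\textbf{(c).} By (a) and (b), at most $n=CA^4$ hyperplanes meet $U$. Each other hyperplane has all of $U$ strictly on one side. By general position, a set cut off at a point is cut off with strict inequalities at a nearby point. The number of sets is therefore at most the number of cells of $n$ hyperplanes in $\R^{d+1}$, which is at most $(n+1)^{d+1}\le Q$.

\smallskip
\noindent\textbf{(d).} Put $u:=\|x-y\|$ and let $|t|,|t'|\le C_1$. Suppose $t'\le t$. The set
\[
E:=\{\xi:\ g(x,\xi)<t,\ g(y,\xi)\ge t'+u/2\}
\]
contains every $\xi$ with $\|a\|\le2$, $a^\top(y-x)\ge u$, and $t-u/2<g(x,\xi)<t$. These points lie in a fixed compact set, so $\Pr\{\xi\in E\}\ge cu$. If $t'>t$, the same bound holds for $E:=\{\xi:g(x,\xi)>t,\ g(y,\xi)\le t'-u/2\}$. By~\eqref{eq:vc}, all these sets with $u\ge A/S$ simultaneously contain at least $cSu$ scenarios. Take $t=G(x)$ and $t'=G(y)$. Each scenario in $E$ then belongs to $D\triangle D'$ and contributes at least $u/2$ to~\eqref{eq:B}. Finally, $|D\triangle D'|=2|D'\setminus D|$.

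\smallskip
\noindent\textbf{(e).} Comparing the values of~\eqref{eq:iter} at $x^{k+1}$ and $x^k$ gives $B_{D_k}(x^{k+1})\le(A+\theta_kL_f)\|x^{k+1}-x^k\|$. Now use (d).
\end{proof}

We will trap an iterate by finding enough hidden scenarios near it to outnumber the nearby discarded ones. This is too improbable at points where many hyperplanes almost meet. The next lemma shows that a path cannot consist only of such points. From now on fix $\delta\in(0,1/8)$ and define
\begin{gather*}
\chi:=\frac{\delta}{2d(d+3)},\qquad \zeta:=\frac{\chi}{8(d+1)},\qquad
J:=\Bigl\lceil\frac{4(\kappa+2d+2)}{\chi}\Bigr\rceil,\qquad N_1:=\Bigl\lceil\frac{\kappa+4d+4}{\zeta}\Bigr\rceil,\\
N:=2JN_1,\qquad \gamma:=\chi/N,\qquad h:=S^{-1-\gamma},\qquad \Lambda:=S^{-1+\zeta}.
\end{gather*}
Then $\gamma<\zeta<\delta$. A point $y\in\X$ is \emph{crowded} if more than $N$ scenarios satisfy $|g_s(y)-G(y)|\le h$.

\begin{lemma}\label{lem:crowd}
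With high probability, there are no $J$ crowded points whose pairwise distances all lie in $[\Lambda,5J\Lambda]$.
\end{lemma}

\begin{proof}
Assume Lemma~\ref{lem:regular}(a), and let $y_1,\dots,y_J$ be such points. Round each $(y_i,G(y_i))$ to a fixed bounded grid of mesh $h/A^2$, which has at most $S^{2d+2}$ points. Say that a scenario is \emph{near} a grid point $(y,t)$ if $|g_s(y)-t|\le2h$. More than $N$ scenarios are near each rounded point.

Consider two grid points whose $y$-components are at least $\Lambda/2$ apart. By~\eqref{eq:two}, a given scenario is near both with probability at most $Ch^2/\Lambda\le CS^{-1-\zeta}$. The probability that some such pair shares $N_1$ scenarios is thus at most $S^{4d+4}(CS^{-\zeta})^{N_1}=O(S^{-\kappa})$.

If no such pair does, each rounded point has at least $N-JN_1=N/2$ near scenarios that are near none of the other rounded points. For a fixed tuple of grid points, \eqref{eq:one} bounds the probability of this by $(CSh)^{JN/2}=O(S^{-J\chi/2})$. Once the first point is fixed, each other point has at most $(CA^3\Lambda/h)^{d+1}\le S^{\chi/4}$ possible positions. The total probability is $O(S^{2d+2-J\chi/4})=O(S^{-\kappa})$.
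\end{proof}

\section{From Short Steps to Freezing}\label{sec:freeze}

Many short steps could still cover a long distance. We exclude this in two parts. First, a run cannot travel without descending, so it often arrives at the tip of a cone that contains its whole past. Second, at such a tip, hidden scenarios have a fair chance of forming a basin around the iterate. Throughout this section the run is nonanticipative and of type (G) or (R).

\subsection{Phases and Stretches}

Define
\[
\eta:=\begin{cases}1/(AQS)&\text{for type (G)},\\ S^{-1-\gamma/(2T)}&\text{for type (R)},\end{cases}
\qquad \eta_0:=\frac{\eta}{20Q},\qquad \eps:=\frac{\eta_0}{2L}.
\]
We group the stages into \emph{phases}, each with a reference value $\bar\theta$. For type (G), all stages with $\theta_k\le\eps/A$ form one last phase, with $\bar\theta:=0$. Every other stage, for either type, is a phase by itself, with $\bar\theta:=\theta_k$. For type (G), let $T$ denote the largest possible number of phases. Since $1/\eps$ is then polylogarithmic in $S$, we have $T=O(\log\log S)$. For both types,
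\begin{equation}\label{eq:budget}
(10A/\eps)^T\le S^\gamma,\qquad\text{and in particular}\quad\eps\ge S^{-\gamma}.
\end{equation}

Within a phase put $\Phi:=G+\bar\theta f$ and $\vartheta_k:=\theta_k-\bar\theta$. The numbers $\vartheta_k\in[0,\eps/A]$ are nonincreasing. Up to a constant, step $k$ minimizes the convex function
\[
M_k:=\Phi+B_{D_k}+\pi_k,\qquad \pi_k(x):=\vartheta_k\bigl(f(x)-f(x^k)\bigr)+\frac{\rho\theta_k}{2}\|x-x^k\|^2,
\]
and $M_k(x^k)=\Phi(x^k)$. The \emph{path} of the run joins consecutive iterates by segments.

\begin{lemma}\label{lem:mono}
Suppose that the path from $x^j$ to a later point $y$ belongs to one phase and stays within distance $u$ of $x^j$. Then $\Phi(y)\le\Phi(x^j)+L_f\eps u/A$.
\end{lemma}

\begin{proof}
For $z\in[x^i,x^{i+1}]$, convexity gives $M_i(z)\le M_i(x^i)$, and hence $\Phi(z)-\Phi(x^i)\le\vartheta_i(f(x^i)-f(z))$. Add these inequalities along the path. The partial sums of the decrements of $f$ are at most $L_fu$, and the weights $\vartheta_i$ are nonnegative and nonincreasing. Summation by parts bounds the total by $\vartheta_jL_fu$.
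\end{proof}

A \emph{stretch} is a sequence $x^j,\dots,x^k$, joined by steps of one phase, that stays within distance $2L$ of $x^j$. It is \emph{complete} if $\|x^k-x^j\|\ge L$. It is \emph{level} if the values $\Phi(x^j),\dots,\Phi(x^k)$ differ pairwise by at most $\eta$.

Fix an $L$-net of $\X$ with at most $S^d$ points. A \emph{window} is the intersection of $\X$ with a closed ball of radius $3L$ about a net point. Every stretch lies in a window. On any window containing $x^i$,
\begin{equation}\label{eq:pi}
|\pi_i|\le6LL_f\eps/A+CL^2\le\eta_0 .
\end{equation}

\subsection{Travel Forces Descent}

The optimal value of a subproblem is sensitive to the intercept of each heavy scenario. A level stretch with many heavy scenarios therefore requires many coincidences.

\begin{lemma}\label{lem:heavy}
With high probability, in every level stretch at most $K^*$ distinct scenarios are heavy at some step. Here $K^*=CA^2$ for type (G), and $K^*$ is a constant for type (R).
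\end{lemma}

\begin{proof}
We work on the event of Lemma~\ref{lem:regular} and proceed in three parts.

\smallskip
\noindent\textbf{Selecting scenarios that do not interact.}
With high probability, at most $K_0$ scenarios satisfy $|g_s(x)-G(x)|\le2\eta$ at any $x\in\X$, where $K_0=CA$ for type (G) and $K_0$ is a constant for type (R). The first case is Lemma~\ref{lem:regular}(b). In the second case, rounding $(x,G(x))$ to a grid of mesh $\eta/A^2$ and using~\eqref{eq:one} bounds the failure probability by $S^{2d+2}(CS\eta)^{K_0}$.

For a step $i$ of a level stretch, put $\nu^i:=\lambda^i-\mathbf 1_{D_i}$ and $V_i:=M_i(x^{i+1})$. Since $V_i\le\Phi(x^i)$, inequality~\eqref{eq:pi} gives $B_{D_i}(x^{i+1})\le2\eta$. If $\nu_s^i\ne0$, then scenario $s$ contributes exactly $|g_s(x^{i+1})-G(x^{i+1})|$ to this quantity. Hence $\nu^i$ has at most $K_0$ nonzero entries.

Suppose that the stretch has at least $(2K_0+1)K$ heavy scenarios, where $K$ is chosen below. For each such $s$, fix a step $i(s)$ at which it is heavy, and join $s$ to the other heavy scenarios in the support of $\nu^{i(s)}$. This graph has average degree at most $2K_0$. By Tur\'an's theorem it has an independent set $Z$ of size $K$. Thus
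\begin{equation}\label{eq:diag}
Z\cap\operatorname{supp}\nu^{i(s)}=\{s\}\qquad\text{for all }s\in Z.
\end{equation}

\smallskip
\noindent\textbf{Each selected scenario lies in a thin set.}
Let $W$ be a window containing the stretch. Choose $v\in\eta\mathbb Z$ within $\eta$ of the first value of $\Phi$ on the stretch. Then $|\Phi(x^i)-v|\le2\eta$ and $|V_i-v|\le3\eta$ for all its steps. For $D\subseteq[S]\setminus Z$, define
\[
w_D(\xi):=\inf_{x\in W,\ t\in\R}\Bigl\{\bar\theta f(x)+t+[g(x,\xi)-t]_++\sum_{q\notin D\cup Z}[g_q(x)-t]_++\sum_{q\in D}[t-g_q(x)]_+\Bigr\}.
\]
This function is finite, is nondecreasing in $b$, and does not involve the scenarios in $Z$.

Let $s\in Z$, $i=i(s)$, and $D=D_i\setminus Z$. Evaluating at $(x^{i+1},G(x^{i+1}))$ and using~\eqref{eq:B} gives $w_D(\xi^s)\le V_i+\eta\le v+4\eta$. For a lower bound, note that $\nu^i_q\in[0,1]$ for $q\notin D_i$ and $\nu^i_q\in[-1,0]$ for $q\in D_i$. The hinge term of scenario $q$ is therefore at least $\nu_q^i(g_q(x)-t)$. Using~\eqref{eq:diag}, $\sum_q\nu^i_q=1$, and the optimality condition of step $i$, we obtain for $u\ge0$
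\[
w_D(a_s,b_s+u)\ge\min_{x\in W}\Bigl\{\bar\theta f(x)+\sum_q\nu^i_qg_q(x)\Bigr\}+\mu u\ge V_i-\eta+\mu u\ge v-4\eta+\mu u .
\]
Consequently $\xi^s$ belongs to
\[
E_D:=\{(a,b):\ w_D(a,b)\le v+4\eta<w_D(a,b+9\eta/\mu)\}.
\]
For each $a$, monotonicity confines $b$ to an interval of length $9\eta/\mu$. By~\eqref{eq:one}, $\Pr\{\xi\in E_D\}\le C\eta$.

\smallskip
\noindent\textbf{The union bound.}
Let $\mathcal D$ be the family of sets that, in the sample with $Z$ deleted, are cut off at some point of
\[
U:=\{(x,t):\ x\in W,\ |t+\bar\theta f(x)-v|\le2\eta\}.
\]
It contains each set $D_i\setminus Z$ above, and $|\mathcal D|\le Q$ by Lemma~\ref{lem:regular}(c). For fixed $(\bar\theta,W,v,Z)$, the family $\mathcal D$ and the sets $E_D$ depend only on the scenarios outside $Z$. Conditioning on those scenarios shows that
\[
\Pr\Bigl\{|\mathcal D|\le Q\text{ and }\xi^s\in\textstyle\bigcup_{D\in\mathcal D}E_D\text{ for all }s\in Z\Bigr\}\le(CQ\eta)^K .
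\]
Since $|v|\le C$ and $\eta\ge S^{-3/2}$, there are at most $S^{d+2}$ choices of $(\bar\theta,W,v)$. There are at most $S^K$ choices of $Z$. The total is $S^{d+2}(CQS\eta)^K$. This is $O(S^{-\kappa})$ with $K=\lceil A\rceil$ for type (G), and with a large constant $K$ for type (R). Take $K^*:=(2K_0+1)K$.
\end{proof}

\begin{lemma}\label{lem:level}
With high probability, no complete stretch is level.
\end{lemma}

\begin{proof}
\noindent\textbf{Type (G).} Let $x^j,\dots,x^k$ be complete. Lemma~\ref{lem:regular}(d) and (e) give $|D_{k-1}\setminus D_j|\ge cA^3$. Each of these scenarios was heavy at a step of the stretch. Since $cA^3>K^*$, the stretch is not level.

\smallskip
\noindent\textbf{Type (R).} No top set is used more than twice in a stage. Indeed, suppose steps $i$ and $i'\ge i+2$ of one stage use the same set. Then
\[
\Phi(x^{i+1})\le M_i(x^{i+1})\le M_i(x^{i'})=\Phi(x^{i'})\le\Phi(x^{i+2}),
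\]
so the stage would have ended after step $i+1$. Counting cells as in Lemma~\ref{lem:regular}(c), we see that the run has at most $S^{d+2}$ steps.

Consider consecutive guided choices within a level stretch, and let $Z^*$ be the set of heavy scenarios of that stretch. The sets $D_i\setminus Z^*$ can only shrink, and their sizes lie in $[m-K^*,m]$. At most $(K^*+1)2^{K^*}$ different top sets can therefore occur. Hence a level stretch cannot contain $n:=2(K^*+1)2^{K^*}+1$ consecutive guided choices.

By Lemma~\ref{lem:regular}(e), a complete stretch has at least $cA^2$ steps. Given the sample and the past, a block of $n$ choices is entirely guided with probability at least $2^{-(d+1)n}$, which is a constant. The probability that some $cA^2$ consecutive choices contain no such block is at most $S^{d+2}e^{-c'A^2}$ for a constant $c'>0$.
\end{proof}

Call $x^k$ a \emph{landing} of a phase if step $k-1$ belongs to the phase and $\Phi(x^{k-1})-\Phi(x^k)>4\eta_0$.

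\begin{proposition}\label{prop:cone}
With high probability, the following statements hold.
\begin{itemize}
\item[(a)] Some step of every complete stretch ends at a landing.
\item[(b)] If $x^k$ is a landing and $x^j$ is an earlier iterate of its phase, including the initial one, then
\[
\Phi(x^j)-\Phi(x^k)\ge2\eps\|x^j-x^k\|.
\]
\end{itemize}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:mono}, $\Phi$ rises by at most $\eta_0$ from any iterate of a stretch to a later one. Lemma~\ref{lem:level} then shows that the net decrease over a complete stretch exceeds $\eta-2\eta_0\ge10Q\eta_0$.

\smallskip
\noindent\textbf{(a).} Suppose no step of a complete stretch ends at a landing. Let $i$ be its first step and $i'$ its last step with $D_{i'}=D_i$. Since $B_{D_i}(x^{i'})=0$, the inequality $M_i(x^{i+1})\le M_i(x^{i'})$ and~\eqref{eq:pi} give $\Phi(x^{i+1})\le\Phi(x^{i'})+2\eta_0$. Hence $\Phi(x^i)-\Phi(x^{i'+1})\le10\eta_0$. Repeat the argument from step $i'+1$. Each round uses a new top set. Lemma~\ref{lem:regular}(c), applied to the graph of $G$ over a window, allows at most $Q$ rounds. The net decrease is then at most $10Q\eta_0$, a contradiction.

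\smallskip
\noindent\textbf{(b).} Since steps are shorter than $L$, we can cut $x^j,\dots,x^{k-1}$ into $n\ge0$ complete stretches followed by one that stays within $L$ of its first point. Then $\|x^j-x^k\|\le2L(n+1)$, whereas
\[
\Phi(x^j)-\Phi(x^k)\ge10Q\eta_0n-\eta_0+4\eta_0\ge3\eta_0(n+1).
\]
The claim follows from $\eps=\eta_0/(2L)$.
\end{proof}

\subsection{Basins Formed by Hidden Scenarios}

An iterate $x^k$ produced in a given phase is a \emph{trial} if it satisfies the following $\mathcal G_k$-measurable conditions, where $\Phi$ is the function of that phase.
\begin{itemize}
\item[(T1)] For all $j\le k$, including those in earlier phases, $\|x^j-x^k\|\le S^{-1/2}$ and $\Phi(x^j)-\Phi(x^k)\ge\eps\|x^j-x^k\|$.
\item[(T2)] At most $N$ scenarios satisfy $G(x^k)\le g_s(x^k)\le G(x^k)+h$.
\item[(T3)] At least $(1-\alpha)S/2$ scenarios are hidden, all others have $\|a_s\|\le A$, and $|G(x^k)|\le C_1$.
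\end{itemize}

\begin{proposition}\label{prop:trap}
With high probability, the trials of each phase are covered by at most $S^{2\delta}$ closed balls of radius $r:=h/(2A)$.
\end{proposition}

\begin{proof}
Condition on $\mathcal G_k$ and suppose that $x^k$ is a trial. Put $z:=\bar\theta\nabla f(x^k)$ and $\eps_1:=\eps/(16\sqrt d)$. For each of the $2d$ signed coordinate vectors $e$, define
\[
P_e:=\bigl\{\xi=(a,b):\ \|a+z-\tfrac{\eps}{4}e\|\le\eps_1,\quad -\eps_1r\le g(x^k,\xi)-G(x^k)<0\bigr\}.
\]

\smallskip
\noindent\textbf{Scenarios in $P_e$ are hidden.}
Let $j\le k$. Condition (T1), the Lipschitz continuity of $\nabla f$, and $S^{-1/2}=o(\eps)$ give
\[
G(x^j)\ge G(x^k)-z^\top(x^j-x^k)+\tfrac{\eps}{2}\|x^j-x^k\|.
\]
For $\xi\in P_e$ we have $\|a+z\|\le\eps/2$, so the right-hand side strictly exceeds $g(x^j,\xi)$. Thus $P_e\subseteq F_k$.

\smallskip
\noindent\textbf{They are present with a fair probability.}
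The sets $P_e$ lie in a fixed compact set. By Lemma~\ref{lem:hidden}, each hidden scenario falls in $P_e$ with probability at least $c\eps^{d+1}r$. Split the hidden indices into $2dN$ blocks of size at least $cS$, and assign $N$ blocks to each $e$. By independence and~\eqref{eq:budget}, every block contains a scenario in its assigned set with probability at least
\[
(cS\eps^{d+1}r)^{2dN}\ge S^{-2dN(d+3)\gamma}=S^{-\delta}.
\]
Call this event a success.

\smallskip
\noindent\textbf{A success confines the rest of the phase.}
Let $y\in\X$ with $\|y-x^k\|=r$. Choose $e$ with $e^\top(y-x^k)\ge r/\sqrt d=16\eps_1r/\eps$. Every $\xi\in P_e$ satisfies
\[
g(y,\xi)\ge\tau:=G(x^k)-z^\top(y-x^k)+2\eps_1r .
\]
By (T2), at least $m+1-N$ scenarios have $g_s(x^k)>G(x^k)+h$. These are not hidden, so (T3) gives $g_s(y)\ge G(x^k)+Ar\ge\tau$. Together with the $N$ hidden scenarios in $P_e$, this makes $m+1$ scenarios with $g_s(y)\ge\tau$. Therefore $G(y)\ge\tau$, and convexity of $f$ yields
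\[
\Phi(y)\ge\Phi(x^k)+2\eps_1r .
\]
At a first visit of the subsequent path to this sphere within the phase, Lemma~\ref{lem:mono} would give $\Phi(y)\le\Phi(x^k)+L_f\eps r/A$. This is impossible for large $S$. The rest of the phase thus stays within distance $r$ of $x^k$.

Finally, let $k_1$ index the first trial of the phase. Let $k_{n+1}$ index the first later trial at distance greater than $r$ from $x^{k_n}$, and set it to infinity if there is none. The event $\{k_n=k\}$ belongs to $\mathcal G_k$. Summing over $k$, we get $\Pr\{k_{n+1}<\infty\}\le(1-S^{-\delta})\Pr\{k_n<\infty\}$. The balls about the points $x^{k_n}$ cover all trials. The probability that some phase has more than $S^{2\delta}$ such points is at most $T(1-S^{-\delta})^{\lfloor S^{2\delta}\rfloor}=O(S^{-\kappa})$.
\end{proof}

\subsection{The Freezing Theorem}

It remains to show that a long journey would produce too many trials.

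\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:f} and~\ref{ass:xi} hold, and consider a nonanticipative run of~\eqref{eq:iter} of type (G) or (R). Then, for all $\delta,\kappa>0$,
\[
\Pr\Bigl\{\sup_k\|x^k-x^0\|>S^{-1+\delta}\Bigr\}=O(S^{-\kappa})\qquad\text{as }S\to\infty .
\]
\end{theorem}

\begin{proof}
It suffices to prove the bound with $4\delta$ in place of $\delta$, for $\delta\in(0,1/8)$ and $\kappa\ge1$. Assume the conclusions of Lemmas~\ref{lem:regular} and~\ref{lem:crowd} and Propositions~\ref{prop:cone} and~\ref{prop:trap}. Put
\[
R_\ell:=(10A/\eps)^\ell S^{-1+3\delta},\qquad 0\le\ell\le T.
\]
By~\eqref{eq:budget}, $R_T\le S^{-1+4\delta}\le S^{-1/2}/2$. We show by induction that phase $\ell$ stays within distance $R_\ell$ of $x^0$. Suppose that the earlier phases obey their bounds and that phase $\ell$ does not. Let $x^{k_0}$ be its initial iterate, and consider the run before it first leaves the ball of radius $R_\ell$.

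\smallskip
\noindent\textbf{Distant uncrowded landings are trials.}
Let $x^k$ be an uncrowded landing with $\|x^k-x^0\|\ge R_\ell/2$. Proposition~\ref{prop:cone}(b) gives (T1) for $j\ge k_0$. For $j<k_0$, we have $\|x^j-x^{k_0}\|\le2R_{\ell-1}$. Moreover, $\Phi$ is $2A$-Lipschitz and $\eps\|x^{k_0}-x^k\|\ge(5A-\eps)R_{\ell-1}$. Hence
\begin{align*}
\Phi(x^j)-\Phi(x^k)&\ge2\eps\|x^{k_0}-x^k\|-4AR_{\ell-1}\\
&\ge\eps\bigl(\|x^{k_0}-x^k\|+2R_{\ell-1}\bigr)\ge\eps\|x^j-x^k\|.
\end{align*}
Thus (T1) holds, and (T2) holds because $x^k$ is not crowded. A scenario that is not hidden satisfies $g_s(x^k)\ge G(x^k)-2AS^{-1/2}$. By Lemma~\ref{lem:regular}(b), there are at most $m+CA\sqrt S$ such scenarios. With Lemma~\ref{lem:regular}(a), this proves (T3).

\smallskip
\noindent\textbf{There are too many such landings.}
Fix $u\in[0.6R_\ell,0.9R_\ell]$, and let $x^j$ be the first iterate at distance at least $u$ from $x^0$. Note that $L=o(\Lambda)$ and $\Lambda=o(R_\ell)$. For each $i\in[J]$, a complete stretch begins at the first later iterate whose distance from $x^j$ is at least $2i\Lambda$. By Proposition~\ref{prop:cone}(a), it contains a landing $y_i$, and
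\[
\bigl|\,\|y_i-x^j\|-2i\Lambda\,\bigr|\le3L .
\]
These landings occur before the run leaves the ball, and their pairwise distances lie in $[\Lambda,5J\Lambda]$. By Lemma~\ref{lem:crowd}, one of them is not crowded. We have found a trial whose distance from $x^0$ is within $3J\Lambda$ of $u$.

Let $u$ range over values spaced $7J\Lambda$ apart. This gives at least $cR_\ell/\Lambda\ge cS^{3\delta-\zeta}>S^{2\delta}$ trials with pairwise distances greater than $2r$, contradicting Proposition~\ref{prop:trap}.
\end{proof}

Several comments on Theorem~\ref{thm:main} are in order.
\begin{itemize}
\item[(i)] The exponent is optimal. Let $x^0$ be a fixed interior point of $\X$, and let scenario $s$ attain $G(x^0)$. With probability tending to one, both spacings next to this order statistic exceed $2AS^{-1-\delta}$. On the ball of radius $S^{-1-\delta}$, the first subproblem then has gradient $\theta_0\nabla f(x^0)+a_s+o(1)$. Given $G(x^0)\in[-C_1,C_1]$, the vector $a_s$ has a bounded density. Hence $\|x^1-x^0\|\ge S^{-1-\delta}$ with probability tending to one.
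\item[(ii)] The effect does not come from a stopping tolerance or from a penalty that is too small. A run of type (G) may continue forever while its penalty parameter diverges.
\item[(iii)] The short steps come from the term $B_D$, which charges a scenario for crossing the quantile in either direction. The subproblem of the lifted method \citep[Algorithm~4]{li} has no such term, and the theorem does not apply to that method.
\item[(iv)] The dimension is fixed, and our constants deteriorate quickly with it. The theorem makes no prediction for regimes such as $S\approx3d$, which is used in the portfolio experiments of \citet{li}.
\end{itemize}

\section{Consequences for the Primal Algorithms}\label{sec:cons}

In the next two subsections, initialization, tie-breaking, and stopping follow the rules required in Theorem~\ref{thm:main}.

\subsection{The Penalty Method from an Infeasible Point}

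The first corollary shows that the infeasible alternative in \citet[Theorem~2.4]{li} is the typical outcome for large samples.

\begin{corollary}\label{cor:penalty}
Fix $x^0\in\X$ with $\Pr\{g(x^0,\xi)\le0\}<1-\alpha$. There is $c_0>0$ such that, for all $\delta,\kappa>0$, with probability $1-O(S^{-\kappa})$, every iterate of the primal penalty method satisfies
\[
\|x^k-x^0\|\le S^{-1+\delta}\qquad\text{and}\qquad G(x^k)\ge c_0 .
\]
\end{corollary}

\begin{proof}
We may assume $\delta<1$. Choose $c_0>0$ with $\Pr\{g(x^0,\xi)>2c_0\}>\alpha$. By Hoeffding's inequality, $G(x^0)\ge2c_0$ with high probability. Run~\eqref{eq:iter} with the rules of the penalty method, terminating at the first iterate with $G\le0$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:regular}(a), with high probability all its iterates are within $S^{-1+\delta}$ of $x^0$ and satisfy $G\ge2c_0-AS^{-1+\delta}\ge c_0$. Near each of them the convex subproblems of the two methods agree. By induction, the two runs coincide.
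\end{proof}

Since $\kappa$ is arbitrary, polynomially many reruns with different seeds also fail with probability tending to one.

\subsection{Value-at-Risk Minimization from the CVaR Solution}

A feasible initial point does not help in Problem~\eqref{p:var}, where every $x$ becomes feasible by raising $\tau$.

\begin{corollary}\label{cor:var}
Apply the DCA to the SAA of Problem~\eqref{p:var}, starting at the CVaR solution or at a point independent of the sample. For all $\delta,\kappa>0$, with probability $1-O(S^{-\kappa})$, every iterate satisfies
\[
\|x^k-x^0\|\le S^{-1+\delta}\qquad\text{and}\qquad(f+G)(x^k)\ge(f+G)(x^0)-S^{-1+\delta}.
\]
\end{corollary}

\begin{proof}
The DCA is one stage of~\eqref{eq:iter}. Apply Theorem~\ref{thm:main} with $\delta/2$, and use that $f+G$ is $2A$-Lipschitz with high probability.
\end{proof}

\begin{example}
Let $\X$ be the ball of radius $3$ in $\R^d$, let $\alpha=0.05$, and let $a\sim\mathcal N(\bar a,I)$ with $\|\bar a\|=1.5$. Let $b$ be independent of $a$.
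\begin{itemize}
\item[(a)] If $b\sim\mathcal N(0,1)$ and $f=0$, the smallest VaR is approximately $0.675$. The VaR of the output of the DCA, started at the CVaR solution, converges in probability to approximately $0.807$.
\item[(b)] If $b\sim\mathcal N(-1,1)$, the chance constraint is a strictly feasible second-order cone constraint. From $x^0=0$, the penalty method finds a feasible point with probability tending to zero.
\end{itemize}
\end{example}

\begin{proof}[Verification]
In (a), the true VaR and CVaR are $\bar a^\top x+z\sqrt{1+\|x\|^2}$ and $\bar a^\top x+z'\sqrt{1+\|x\|^2}$, where $z\approx1.6449$ and $z'\approx2.0627$ are the corresponding standard normal values. Their unique minimizers are $-\bar a/\sqrt{z^2-2.25}$ and $-\bar a/\sqrt{z'^2-2.25}$, both in $\X$. The VaR at these points equals
\[
\sqrt{z^2-2.25}\approx0.675\qquad\text{and}\qquad\frac{zz'-2.25}{\sqrt{z'^2-2.25}}\approx0.807 .
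\]
The empirical CVaR converges pointwise on $\R^d$, and hence uniformly on $\X$ by convexity. Its minimizer therefore converges to the second point, and Corollary~\ref{cor:var} applies. In (b), the VaR is lowered by one. Its minimum is then negative and its value at the origin is positive, so Corollary~\ref{cor:penalty} applies.
\end{proof}

\subsection{Resource Planning at Every Sample Size}\label{sec:rhs}

The resource planning model of \citet[Section~5.2]{li} has a joint constraint and falls outside Assumption~\ref{ass:xi}. It has its own, exact form of freezing. Let $x_{ij}$ be the shipment from supplier $i$ to customer $j\in[M]$, and let
\[
\X=\Bigl\{x\ge0:\ \sum_jx_{ij}\le u_i\ \forall i\Bigr\},\qquad f(x)=\sum_{i,j}c_{ij}x_{ij},\qquad g_s(x)=\max_{j\in[M]}\Bigl\{\xi^s_j-\sum_ix_{ij}\Bigr\},
\]
with positive costs and demands. To linearize $G_2$ at $x$, one selects a top set and assigns each of its scenarios to a customer attaining the maximum in $g_s(x)$. If $n_j$ scenarios are assigned to customer $j$, we call $n$ an \emph{allocation} at $x$. The associated subgradient has entry $-n_j$ in position $(i,j)$.

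\begin{proposition}\label{prop:rhs}
Let $n$ be an allocation at $x^0$, and let $\ell_n$ be the associated linearization of $G_2$. If $x^1$ solves the DCA subproblem $\min\{f(x):x\in\X,\ G_1(x)\le\ell_n(x)\}$, then $n$ is also an allocation at $x^1$. With this choice, the next subproblem is identical, so $x^1$ is a fixed point.
\end{proposition}

\begin{proof}
For each scenario define $I_s\subseteq\{0\}\cup[M]$ as follows. It contains $0$ if $g_s(x^1)\le G(x^1)$, and it contains the maximizing customers at $x^1$ if $g_s(x^1)\ge G(x^1)$. A subgradient of $G_1$ at $x^1$ has entries $-p_j$, where $(p_0,\dots,p_M)$ are the loads of a fractional assignment of each scenario $s$ to $I_s$, with $p_0=S-m-1$.

The subproblem is polyhedral, so it has multipliers. There are thus loads $p$ and numbers $\nu,w_i\ge0$ such that
\[
c_{ij}+w_i=\nu(p_j-n_j)\qquad\text{whenever }x^1_{ij}>0.
\]
Since $G(x^1)\le0$ and demands are positive, every customer receives a shipment. Hence $p_j>n_j$ for all $j\in[M]$.

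Put $n_0:=S-m$. For $Y\subseteq\{0\}\cup[M]$, let $\Gamma(Y)$ count the scenarios with $I_s\cap Y\ne\emptyset$. If $Y$ contains a customer, then
\[
\Gamma(Y)\ge\sum_{j\in Y}p_j>\sum_{j\in Y}n_j-1,
\]
and integrality gives $\Gamma(Y)\ge\sum_{j\in Y}n_j$. Also, $\Gamma(\{0\})\ge S-m$ by the definition of $G$. Hall's theorem now yields an integral assignment of all scenarios with loads $(n_0,\dots,n_M)$. The scenarios assigned to customers form a top set at $x^1$, so $n$ is an allocation there. Two supporting affine functions of $G_2$ with the same slope are equal, which proves the last claim.
\end{proof}

In this model, the DCA can therefore revise its initial allocation only through the way it breaks ties. The costs never force a revision.

\section{Conclusion}\label{sec:concl}

In fixed dimension and under the rules studied here, a large sample makes the primal rank-based DC iteration return its initial point, up to a distance of $S^{-1+o(1)}$. This happens even when the true problem is convex, so convergence on each sample does not give statistical consistency. We do not know whether the same is true for every nonanticipative tie-breaking rule; the restriction in Definition~\ref{def:types} is needed only to obtain Lemma~\ref{lem:level}. Other open cases are feasible initial points for general programs, nonlinear constraints, and dimensions that grow with $S$.

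\appendix
\numberwithin{equation}{section}
\section{Preliminaries on Scenario Counts}\label{app}

We use the following consequence of the relative Vapnik--Chervonenkis inequalities \citep[Theorem~5.1]{bbl}. For fixed $d$ and $\kappa$, with probability $1-O(S^{-\kappa})$, every intersection $E$ of two open or closed halfspaces of $\R^{d+1}$ satisfies
\begin{equation}\label{eq:vc}
\tfrac12S\Pr\{\xi\in E\}-C\log S\ \le\ |\{s:\xi^s\in E\}|\ \le\ 2S\Pr\{\xi\in E\}+C\log S .
\end{equation}

\begin{lemma}
Let $E\subseteq\R^{d+1}$ be a Borel set, and suppose that each section $\{b:(a,b)\in E\}$ lies in an interval of length $u$. Then
\begin{equation}\label{eq:one}
\Pr\{\xi\in E\}\le Cu .
\end{equation}
Moreover, for all $x\ne y$, all $t,t'\in\R$, and all $u>0$,
\begin{equation}\label{eq:two}
\Pr\{|g(x,\xi)-t|\le u,\ |g(y,\xi)-t'|\le u\}\le\frac{Cu^2}{\|x-y\|}.
\end{equation}
\end{lemma}

\begin{proof}
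For~\eqref{eq:one}, integrate the bound $\varphi(a,b)\le C_0e^{-\|a\|/C_0}$ first over $b$ and then over $a$. On the event in~\eqref{eq:two}, $b$ lies in an interval of length $2u$ once $a$ is fixed. The component of $a$ along $x-y$ lies in a fixed interval of length $4u/\|x-y\|$. Integrate the same bound over these two coordinates, and then over the remaining ones.
\end{proof}

\end{document}
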